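# Thresholds and Algorithms for Recovering a Hidden Tour in the Traveling Salesman Problem of Second and Higher Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Traveling Salesman Problem of order $k$ (TSP$k$), the costs depend on $k+1$ consecutive vertices. We study it as a maximum likelihood problem: a directed tour on $n$ vertices is hidden among independent observations with known distributions. We fix $k\ge2$ and assume that the log-likelihood ratios on the tour have mean $\log n+a+o(1)$ and variance $(\sigma^2+o(1))\log n$, and that they satisfy a Lindeberg condition.

For all but at most one value of $a$, we give an explicit formula for the largest fraction of the tour that can be recovered. A polynomial algorithm based on minimum cost flows comes arbitrarily close to this fraction for all $a$ if $\sigma^2\ge2(k-1)$, and otherwise for all $a$ outside an explicit interval. In particular, for the TSP2 with Gaussian observations, exact optimization gives no asymptotic advantage. Inside the interval, exact optimization recovers almost the whole tour. For uniform costs the interval is $[-1,0]$, and in its interior we prove lower bounds for polynomials of degree up to $cn$. These bounds are evidence, but not a proof, of computational hardness.

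**Keywords:** Traveling Salesman Problem of Second Order, Hidden Hamiltonian Cycle, Phase Transition, Minimum Cost Flow.

**MSC 2020:** 90C27, 60C05, 68Q87

## 1 Introduction

A Permuted Markov model describes a DNA signal by a Markov chain that visits the positions of the sequence in an unknown order [8, 19]. If the chain has order $k$, the log-likelihood of an ordering is a sum of terms that each involve $k+1$ consecutive positions. This led Fischer, Jäger, Lau and Molitor [9] to define the TSP2 and to suggest the study of the TSP$k$.

Their experiments show a sharp contrast. On likelihood costs from real data, heuristics nearly always reached the optimum, and Branch-and-Cut seldom had to branch. On independent random costs, both the heuristics and the linear relaxation were far from the optimum. A natural explanation is that likelihood costs have a true ordering hidden in them. This raises two questions. How much of the ordering do the data determine? And when does one have to solve an $\mathcal{NP}$-hard problem to find it?

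For observations on edges, such questions are well studied. Bagaria, Ding, Tse, Wu and Xu [3] showed that a linear program recovers a hidden Hamiltonian cycle down to the information-theoretic limit. Gaudio, Sandon, Xu and Yang [10] found the threshold for cycles planted in a sparse random graph. For hidden matchings, the threshold is known [6], and so is the fraction recovered by the minimum matching under exponential weights [15]. The closest results in form are those of Ding, Wu, Xu and Yang [5]. They locate the threshold for almost exact recovery of a power of a cycle, up to a factor $1+o(1)$, in terms of the Kullback-Leibler divergence. Hou and Liu [12] study more general hidden weighted sparse graphs.

For matchings in hypergraphs, the cavity method predicts a discontinuous transition and a hard phase [2]. Tight Hamiltonian cycles appear in random hypergraphs at density $e/n$ [7, 17]. Together with the all-or-nothing results of [16], this suggests the value of our first threshold in the special case of uniform costs.

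In this paper we treat the hidden tour problem for every fixed order $k\ge2$, with independent observations and under the moment conditions (1) below. The transition takes place while the Kullback-Leibler divergence is $\log n+a$ with $a$ bounded, and its shape depends on just one further parameter, the variance coefficient $\sigma^2$. We define an explicit function $\kappa(a)$ and thresholds $a_1\le a_2$, and we prove the following.

- For $a<a_1$, the best possible recovered fraction is $\kappa(a)<1$. For $a>a_1$, an optimal TSP$k$ tour recovers almost everything (Theorem 4.3).
- For every $a$ and $\varepsilon>0$, a polynomial algorithm recovers a fraction $\kappa(a)-\varepsilon$ (Theorem 5.2). Here $\kappa(a)=1$ if and only if $a>a_2$.
- The thresholds are finite and different if $\sigma^2<2(k-1)$, and both are infinite otherwise (Lemma 4.1). The Gaussian TSP2 lies exactly on the boundary and has no gap.

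We are not aware of an earlier determination of the recoverable fraction for $k\ge2$.

Section 2 defines the model. Section 3 solves a one-dimensional problem on the hidden tour, from which Section 4 derives the optimal recovered fraction. Section 5 gives the algorithm and a consequence for the linear relaxation of [9]. Section 6 treats Gaussian and uniform instances, including the lower bound for polynomials, and Section 7 lists open questions.

## 2 Notations and Definitions

Let $|V|=n$ and let $k\ge2$ be fixed. Logarithms are natural, and $\lambda:=\log\log n$. We write *whp* for "with probability tending to 1". Error terms in statements that hold whp are deterministic, and they are uniform over the sets of windows in the statement.

**TSP$k$**

A *window* is a sequence of $k+1$ distinct vertices. It consists of $k$ arcs. We identify a directed tour with the set of its $n$ windows. The TSP$k$ asks for a tour whose windows have minimal total costs.

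**Hidden tour**

Let $P=P_n$ and $Q=Q_n$ be known distributions with $P\ll Q$, and let $H$ be a uniformly random tour. Given $H$, we observe independent variables $X_w$, with law $P$ for the windows $w\in H$ and law $Q$ for all other windows. The latter are called *false*. Put

$$L_w:=\log\frac{dP}{dQ}(X_w),\qquad L(F):=\sum_{w\in F}L_w .$$

For a false window, $\mathbb E\,e^{L_w}=1$. The posterior probability of a tour $T$ is proportional to $e^{L(T)}$. So maximum likelihood is the TSP$k$ with costs $-L_w$, and *optimal tour* always refers to these costs. An *estimator* is any rule, possibly randomized, that computes a tour $T$ from the observations. Its *overlap* is $|T\cap H|/n$.

Throughout the paper we assume that there are $a\in\mathbb R$ and $\sigma\ge0$ such that $Y:=L_w-\log n$ satisfies, under $P$ and for all $\varepsilon>0$,

$$\mathbb E\,Y\to a,\qquad \frac{\mathbb E\,Y^2}{\log n}\to\sigma^2,\qquad \frac{\mathbb E\,[Y^2\,1\{|Y|>\varepsilon\log n\}]}{\log n}\to0. \tag{1}$$

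The two main examples are the following.

- *Gaussian instances:* $P=N(\mu,1)$ and $Q=N(0,1)$ with $\mu^2=2\log n+2a$. Here $\sigma^2=2$.
- *Uniform instances:* $P$ is uniform on $[0,d/n]$ and $Q$ is uniform on $[0,1]$. Here $a=-\log d$ and $\sigma=0$. This is a continuous version of Asymmetric Class 1 of [9], with a hidden tour added.

**Thresholds**

For $\sigma>0$ put $\beta:=2(k-1)/\sigma^2$ and

$$f(b):=\frac{b}{1-e^{-\beta b}},\qquad U(b):=e^b\,(f(b)-b),\qquad S(b):=e^b\,(1-f'(b)),$$

where $f(0)=1/\beta$. Define

$$a_1:=\log\sup_b U(b),\qquad a_2:=\log\sup_b S(b).$$

Let $b(a)$ be the smallest solution of $S(b)=e^a$, and let

$$\kappa(a):=f'(b(a)).$$

If there is no solution, put $b(a):=\infty$ and $\kappa(a):=1$.

For $\sigma=0$ put $f(b):=\max\{b,0\}$, $a_1:=-1$ and $a_2:=0$. In this case let $\kappa(a):=0$ for $a\le0$ and $\kappa(a):=1$ for $a>0$.

## 3 The Best Segments of the Hidden Tour

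For $K\subseteq H$, let $j(K)$ be the number of windows in $K$ whose predecessor on $H$ is not in $K$. For $K\ne H$ this is the number of *runs* of $K$, i.e., of maximal sets of consecutive windows. It can be read off from $K$ without knowing $H$. For $h\in\mathbb R$ and $\Gamma>0$ define

$$W_{h,\Gamma}(K):=\sum_{w\in K}(L_w-\log n+h)-\Gamma\, j(K)\log n,\qquad W_h:=W_{h,k-1}.$$

**Idea:** A run of $\ell$ windows fixes $\ell+k-1$ arcs, and each fixed arc reduces the number of tours by a factor of about $n$. So $W_0(K)$ measures whether the likelihood of $K$ pays for the loss of freedom. The parameter $h$ will account for the fact that fewer vertices remain available once a part of the tour is fixed.

Let $f_\Gamma$ be the function $f$ with $\Gamma$ in place of $k-1$. It is known as the overflow rate of a Brownian motion between two reflecting barriers [11] and as the growth rate of the upward truncated variation [14]. We give a direct proof of the version that we need.

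**Lemma 3.1.** *For fixed $h$ and $\Gamma$, we have $\frac1n\max_K W_{h,\Gamma}(K)\to f_\Gamma(a+h)$ in probability. Consequently, for every fixed $c\in\mathbb R$, whp*

$$\max_{K\subseteq H}\ \big(W_h(K)+c\lambda j(K)\big)=n f(a+h)+o(n). \tag{2}$$

*Proof.* Cut $H$ into a sequence $w_1,\dots,w_n$. Counting runs in this sequence changes $j(K)$ by at most 1. Put $b:=a+h$, $\tau:=n/\log n$ and $\xi_i:=(L_{w_i}-\log n+h)/\log n$.

Let $M_i$ be the maximum, over all subsets of $\{1,\dots,i\}$, of the sum of the chosen $\xi$'s minus $\Gamma$ per run. Let $A_i$ be the same maximum when a last, possibly empty, run ending at $i$ must be paid for. Then $M_0=0$, $A_0=-\Gamma$ and

$$M_i=\max\{M_{i-1},\,A_{i-1}+\xi_i\},\qquad A_i=\max\{A_{i-1}+\xi_i,\,M_i-\Gamma\}.$$

Hence $D_i:=A_i-M_i+\Gamma$ lies in $[0,\Gamma]$ and satisfies $D_i=D_{i-1}+\xi_i-p_i+q_i$, where

$$p_i:=(D_{i-1}+\xi_i-\Gamma)^+=M_i-M_{i-1},\qquad q_i:=(-D_{i-1}-\xi_i)^+.$$

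In particular, $p_i+q_i\le|\xi_i|$ and $\sum_i(p_i+q_i)=2M_n+D_n-\sum_i\xi_i$.

Let $g:\mathbb R\to\mathbb R$ have three bounded derivatives, with $g'(0)=0$ and $g'(\Gamma)=1$. Taylor expansion at $0$ or at $\Gamma$ gives a constant $C$ such that for all $\varepsilon>0$

$$|g(D_{i-1}+\xi_i)-g(D_i)-p_i|\le C(p_i+q_i)^2\le C\varepsilon(p_i+q_i)+C\xi_i^2\,1\{|\xi_i|>\varepsilon\}.$$

Put $\mathcal Ag:=bg'+\frac{\sigma^2}2g''$. Taylor expansion at $D_{i-1}$ and (1) give, uniformly in $i$,

$$\mathbb E\,[g(D_{i-1}+\xi_i)-g(D_{i-1})]=\frac{\mathbb E\,\mathcal Ag(D_{i-1})+o(1)}{\log n}.$$

Summing over $i$, we obtain

$$\Big|\,\mathbb EM_n-\frac1{\log n}\sum_i\mathbb E\,\mathcal Ag(D_{i-1})\Big|\le C\varepsilon\,\big(2\,\mathbb EM_n+O(\tau)\big)+o(\tau).$$

As $\varepsilon$ is arbitrary, $\mathbb EM_n=O(\tau)$ and the left-hand side is $o(\tau)$.

If $\sigma>0$, choose $g$ such that on $[0,\Gamma]$

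$$g'(x)=\frac{1-e^{-2bx/\sigma^2}}{1-e^{-2b\Gamma/\sigma^2}},$$

or $g'(x)=x/\Gamma$ if $b=0$. Then $\mathcal Ag=f_\Gamma(b)$ on $[0,\Gamma]$. If $\sigma=0$, the choice $g'(x)=x/\Gamma$ gives $\mathcal Ag\le\max\{b,0\}$, and the empty set and the full set give the matching lower bound. In both cases $\mathbb EM_n/\tau\to f_\Gamma(b)$.

Since $M_n$ is 1-Lipschitz in each $\xi_i$, the Efron-Stein inequality yields $\operatorname{Var}M_n\le n\operatorname{Var}\xi_1=O(\tau)$. This proves the first claim. Eq. (2) follows, because $\lambda=o(\log n)$ and $f_\Gamma(b)$ is continuous in $\Gamma$. □

**Lemma 3.2.** *Let $f$ be differentiable at $a+h$ and let $c$ be fixed. Let $K\subseteq H$ be a random set with $W_h(K)+c\lambda j(K)\ge nf(a+h)-o(n)$ whp. Then whp*

$$j(K)=O(n/\log n),\qquad W_h(K)=nf(a+h)+o(n),\qquad |K|=nf'(a+h)+o(n).$$

*Proof.* We have

$$W_h(K)+c\lambda j(K)=W_{h,1/2}(K)-\big(k-\tfrac32-o(1)\big)\,j(K)\log n,$$

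and $W_{h,1/2}(K)\le O(n)$ whp by Lemma 3.1. This gives the first claim. Hence $\lambda j(K)=o(n)$, and the second claim follows. For fixed $\varepsilon>0$, whp

$$W_h(K)\pm\varepsilon|K|=W_{h\pm\varepsilon}(K)\le nf(a+h\pm\varepsilon)+o(n).$$

Letting $\varepsilon\to0$ gives the third claim. □

## 4 The Optimal Overlap

Define

$$\varphi(h):=f(a+h)-h-e^{-h},\qquad \varphi(\infty):=a .$$

This function is continuous on $[0,\infty]$. We first locate its maximum.

**Lemma 4.1.**

*a) If $\sigma^2\ge2(k-1)$, then $a_1=a_2=\infty$. Otherwise $a_1<a_2<\infty$. In both cases, $\kappa(a)=1$ if and only if $a>a_2$.*

*b) If $a>a_1$, the only maximizer of $\varphi$ on $[0,\infty]$ is $\infty$.*

*c) If $a<a_1$, there is a unique maximizer $h^*$. It is finite, $f$ is differentiable at $a+h^*$, and $1-e^{-h^*}=f'(a+h^*)=\kappa(a)$.*

*Proof.* For $\sigma=0$ we have $\varphi(h)=\max\{a,-h\}-e^{-h}$. The claims follow with $h^*=0$, because $-h-e^{-h}\le-1$ with equality only at $h=0$.

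Let $\sigma>0$. Differentiating the identity

$$\beta f(b)=1+\int_0^1\log\big(p+(1-p)e^{\beta b}\big)\,dp$$

and substituting $x=\log\frac p{1-p}$ shows that $f'(b)=\Pr(X+X'\le\beta b)$, where $X$ and $X'$ are independent standard logistic variables. In particular, $0<f'<1$. Log-concavity is preserved by convolution and by taking tail integrals. So $\log S$ is concave, and as it is analytic and not affine, it is strictly concave.

Moreover, $S(b)\to0$ for $b\to-\infty$, and $S(b)\sim\beta b\,e^{(1-\beta)b}$ for $b\to\infty$. For $\beta\le1$, therefore, $S$ increases strictly from $0$ to $\infty$, and $U(b)=be^b/(e^{\beta b}-1)$ is unbounded. For $\beta>1$, $S$ first increases and then decreases to $0$. In this case $U$ attains its supremum, and

$$U(b)=\int_b^\infty e^{b-x}S(x)\,dx<\max S.$$

This proves a).

With $b=a+h$ we have

$$\varphi(h)-a=e^{-b}\,(U(b)-e^a),\qquad \varphi'(h)=e^{-b}\,(e^a-S(b)).$$

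The first identity gives b). Now let $a<a_1$. Then $\varphi$ exceeds $a$ somewhere on $\mathbb R$. Since $S(b)<e^b$, we have $\varphi'>0$ on $(-\infty,0]$. So every maximizer is finite and positive, and it satisfies $S(b)=e^a$. This equation has at most two solutions, and $\varphi$ increases after the second one. Hence $a+h^*=b(a)$, and $\varphi'(h^*)=0$ gives c). □

Next we estimate the posterior distribution. Put

$$Z(K):=n^{-n}\sum_{T:\,T\cap H=K}e^{L(T)},\qquad Z:=\sum_{K\subseteq H}Z(K),\qquad \delta_K:=1-\frac{|K|}n .$$

The function $\psi(\delta):=\delta\log\delta-\delta$ is convex and decreasing on $[0,1]$, with $\psi(0)=0$. For all real $h$,

$$\psi(\delta)\ge-h\delta-e^{-h},\quad\text{with equality for }\delta=e^{-h}. \tag{3}$$

For union bounds we use the weights $t_K:=\exp(-2\lambda j(K)-2n/\log n)$. Up to taking the complement, $K$ is determined by its $2j(K)$ boundary points. Therefore

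$$\sum_{K\subseteq H}t_K\le2\Big(1+\frac1{\log n}\Big)^ne^{-2n/\log n}\to0. \tag{4}$$

**Lemma 4.2.** *Let $E_K:=(k+1)\lambda j(K)+4n/\log n$. Whp all $K\subseteq H$ satisfy*

$$\log Z(K)\le W_0(K)+n\psi(\delta_K)+E_K, \tag{5}$$

$$\log Z\ge W_0(K)+n\psi(\delta_K)-E_K. \tag{6}$$

*Proof.* Write $j=j(K)$. Let $m$ be the number of arcs of $H$ that lie in no window of $K$. The number $N(K)$ of tours containing $K$ is $(m-1)!$ if $m\ge1$, and it is $1$ if $m=0$. By Stirling's formula,

$$-\log n\le\log N(K)-m\log n-n\psi(m/n)\le1 .$$

*Upper bound.* The case $K=H$ is trivial, so let $K=T\cap H$ for some tour $T\ne H$. The common arcs of $T$ and $H$ form vertex-disjoint paths. A path with $r\ge k$ arcs gives one run of $r-k+1$ windows, and shorter paths give none. Hence

$$m=n-|K|-(k-1)j. \tag{7}$$

Given $H$ and the observations on $H$, the expectation of $Z(K)$ is at most

$$n^{-n}e^{L(K)}N(K)\le\exp\big(W_0(K)+n\psi(m/n)+1\big).$$

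The function $\psi$ is superadditive. Together with (3) for $h=\lambda$, this gives

$$n\psi(m/n)\le n\psi(\delta_K)-n\psi\big((k-1)j/n\big)\le n\psi(\delta_K)+(k-1)\lambda j+n/\log n .$$

By Markov's inequality and (4), whp no $Z(K)$ exceeds its conditional expectation by a factor of more than $1/t_K$. This proves (5).

*Lower bound.* We use a conditional form of the planting argument of [1, 16]. Fix a set $K$ of windows that is contained in some tour, and put

$$\rho_K:=\frac1{N(K)}\sum_{T\supseteq K}e^{L(T\setminus K)}.$$

Given $K\subseteq H$, the tour $H$ is uniform among the tours containing $K$. The observations outside $K$ then have density $\rho_K$ with respect to the product of copies of $Q$. Thus $\Pr(\rho_K\le t_K\mid K\subseteq H)\le t_K$. The probability that some $K\subseteq H$ has $\rho_K\le t_K$ is therefore at most

$$\sum_K\Pr(K\subseteq H)\,t_K=\mathbb E\sum_{K\subseteq H}t_K\to0.$$

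So whp $Z\ge n^{-n}e^{L(K)}N(K)\,t_K$ for all $K\subseteq H$. For every such $K$ we have $n\delta_K-(k-1)j\le m\le n\delta_K$. As $\psi$ is decreasing, (6) follows. □

**Theorem 4.3.** *Let $k\ge2$ and assume (1).*

*a) If $a<a_1$, the supremum of the expected overlap over all estimators tends to $\kappa(a)$.*

*b) If $a>a_1$, then whp every optimal tour has overlap $1-o(1)$.*

*Proof.* Note that $W_0(K)=W_h(K)-hn(1-\delta_K)$. So (6), (3) and (2) give $\log Z\ge n\varphi(h)-o(n)$ whp for every fixed finite $h$. By continuity of $\varphi$, whp

$$\log Z\ge n\max_{[0,\infty]}\varphi-o(n). \tag{8}$$

For fixed $h$, (5) and (2) give, whp for all $K$,

$$\log\frac{Z(K)}{t_K}\le n\,G_h(\delta_K)+o(n),\qquad\text{where } G_h(\delta):=f(a+h)-h+h\delta+\psi(\delta).$$

Each $G_h$ is continuous on $[0,1]$. Furthermore, $G_h(e^{-h})=\varphi(h)$, and $G_h(0)\to\varphi(\infty)$ for $h\to\infty$. Hence for $\varepsilon>0$, every $\delta\in[0,1]$ has a neighborhood on which some $G_h$ is smaller than $\varphi(-\log\delta)+\varepsilon$. By compactness and (4), for every fixed nonempty closed set $I\subseteq[0,1]$, whp

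$$\log\sum_{K:\,\delta_K\in I}Z(K)\le n\max_{\delta\in I}\varphi(-\log\delta)+o(n). \tag{9}$$

b) An optimal tour $T$ satisfies $Z(T\cap H)\ge n^{-n}e^{L(H)}$. By (1) and Chebyshev's inequality, the right-hand side is $e^{an+o(n)}$ whp. By (9) and Lemma 4.1 b), this excludes $\delta_{T\cap H}\ge\varepsilon$ for every fixed $\varepsilon>0$.

a) Draw two tours $T,T'$ independently from the posterior distribution, and let $K:=T\cap H$ and $K':=T'\cap H$. Given $H$ and the observations, $K$ has the distribution $Z(\cdot)/Z$. By (8), (9) and Lemma 4.1 c), $\delta_K\to e^{-h^*}$ in probability. So the estimator $T$ has expected overlap $\kappa(a)+o(1)$.

To show that no estimator does better, we prove that $K$ and $K'$ nearly coincide. By (4), whp $Z(K)\ge t_KZ$. Combining this with (5), (8) and $\delta_K\to e^{-h^*}$, we get whp

$$W_{h^*}(K)+(k+3)\lambda j(K)\ge nf(a+h^*)-o(n).$$

So Lemma 3.2 applies to $K$, and likewise to $K'$. The function $j$ is a directed cut function and hence submodular. With (2) we obtain whp

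$$W_{h^*}(K\cap K')\ge W_{h^*}(K)+W_{h^*}(K')-W_{h^*}(K\cup K')\ge nf(a+h^*)-o(n).$$

By Lemma 3.2 again, $|K\cap K'|=\kappa(a)n+o(n)$ whp.

Let $q_w$ be the posterior probability of $w\in H$. Given the observations, $H$, $T$ and $T'$ are independent and identically distributed. Therefore

$$\mathbb E\sum_wq_w^2=\mathbb E|K|=\kappa(a)n+o(n),\qquad \mathbb E\sum_wq_w^3=\mathbb E|K\cap K'|=\kappa(a)n+o(n).$$

For $q\in[0,1]$ and $\varepsilon>0$ we have $q\le\varepsilon+q^2+(q^2-q^3)/\varepsilon$. So every estimator $\hat T$ satisfies

$$\mathbb E|\hat T\cap H|=\mathbb E\sum_{w\in\hat T}q_w\le\varepsilon n+\kappa(a)n+o(n),$$

where the error term does not depend on the estimator. □

## 5 A Polynomial Algorithm for the Hidden Tour

### 5.1 Flow Algorithm

Let $\mathcal B$ be the directed graph whose *nodes* are the sequences of $k$ distinct vertices, and in which each window leads from its first $k$ vertices to its last $k$ vertices. Then $H$ is a simple cycle in $\mathcal B$. Let $z(w)$ be the last vertex of the window $w$. For a set $F$ of windows put

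$$s(F):=\sum_{\text{nodes }x}\big(\mathrm{outdeg}_F(x)-\mathrm{indeg}_F(x)\big)^+,\qquad \Lambda:=(k-1)\log n+2\lambda .$$

The set $F$ splits into $s(F)$ open trails and some closed trails. For $K\subseteq H$ we have $s(K)=j(K)$.

**Idea:** We drop the condition that each vertex is visited once, and we collect profitable trails at a fee of $\Lambda$ per open trail. Each window receives a bonus $h$, which must be small enough to keep false trails unprofitable. Once a part of the tour is known, we penalize other windows that enter its vertices. False trails then have fewer vertices to choose from, so the bonus can be raised and more of the tour is found.

The algorithm has two parameters, $\gamma>0$ and a number $t^*$ of rounds. Define constants by

$$\kappa_0:=0,\qquad h_t:=-\log(1-\kappa_{t-1})-\gamma,\qquad \kappa_t:=f'(a+h_t),$$

and choose $R_t>0$ with $e^{-\gamma}+e^{h_t-R_t}<1$.

**Pseudo-Code of the Flow Algorithm**

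1. Set $F_0:=\emptyset$.
2. **FOR** $t=1,\dots,t^*$ **DO** Steps 3 to 5.
3. &emsp;Set $C:=\{z(w)\mid w\in F_{t-1}\}$.
4. &emsp;For all windows $w$, set $r(w):=L_w-\log n+h_t-R_t\cdot1\{w\notin F_{t-1},\ z(w)\in C\}$.
5. &emsp;Let $F_t$ be a set $F$ of windows that maximizes $\sum_{w\in F}r(w)-\Lambda s(F)$.
6. Collect the arcs of the windows in $F_{t^*}$. Simultaneously delete all arcs that have the same tail or the same head as another one. Then delete one arc from each remaining cycle.
7. Join the resulting paths and isolated vertices into a tour in any order.

Step 5 is a minimum cost circulation problem. Give each window capacity 1 and costs $-r(w)$, omitting those with $L_w=-\infty$. Add a hub with uncapacitated connections of costs $\Lambda$ to every node and of costs 0 from every node. The network has size $O(n^{k+1})$, and an integral optimum can be found in strongly polynomial time [18].

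### 5.2 Analysis

The next lemma shows that false windows cannot noticeably reduce the fees for the true runs.

**Lemma 5.1.** *Fix $\theta<1$ and $c_0>0$, and condition on $H$. Let $\pi:V\to(0,c_0/n]$ be a non-random function with $\sum_v\pi(v)\le\theta$, and let $u>0$. With probability at least $1-e^{-u}$, every set $F$ of windows satisfies*

$$\sum_{w\in F\setminus H}\big(L_w+\log\pi(z(w))\big)-\Lambda s(F)\le-(k-1)j\log n+2\lambda j+u+O\Big(\frac n{\log^2n}\Big),$$

*where $j=j(F\cap H)$. The implied constant depends only on $k$, $\theta$ and $c_0$.*

*Proof.* If $H\subseteq F$, remove $H$ from $F$. This changes neither side. Otherwise replace each run of $F\cap H$ by a single *link* from its first node to its last node. The $2j$ ends of the links are distinct nodes of $H$.

Split the resulting graph into $s(F)$ open trails and some closed trails, and then delete the links. What remains is a family of *false trails* with pairwise disjoint sets of windows. Mark an end of a false trail as *attached* if its trail continued with a link there, and as *free* otherwise. Closed trails that contained no link have no ends. Let there be $A\le2j$ attached and $B$ free ends. Counting the ends of the $s(F)$ open trails gives

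$$2s(F)=B+(2j-A).$$

Define the weight of a marked false trail $\Pi$ as

$$\omega(\Pi):=\prod_{w\in\Pi}e^{L_w}\pi(z(w))\cdot\Big(\frac{n^{(k-1)/2}}{\log n}\Big)^{\#\text{attached ends}}\Big(\frac{n^{-(k-1)/2}}{\log n}\Big)^{\#\text{free ends}} .$$

Then the left-hand side of the claim equals

$$\sum_\Pi\log\omega(\Pi)-\Lambda j+2\lambda A\ \le\ \sum_\Pi\log\omega(\Pi)-(k-1)j\log n+2\lambda j .$$

Now consider all marked false trails whose attached ends are nodes of $H$. Let $\Xi$ be the sum of $\prod_\Pi\omega(\Pi)$ over all families of such trails with pairwise disjoint sets of windows. By independence,

$$\mathbb E\,\Xi\le\prod_\Pi\big(1+\mathbb E\,\omega(\Pi)\big)\le\exp\sum_\Pi\mathbb E\,\omega(\Pi).$$

By Markov's inequality, it suffices to show that $\sum_\Pi\mathbb E\,\omega(\Pi)=O(n/\log^2n)$.

A trail with $\ell\ge1$ windows is a vertex sequence $v_1,\dots,v_{\ell+k}$. Its windows are distinct, so the first product in $\omega(\Pi)$ has expectation $\prod_{i>k}\pi(v_i)$. We sum this expression over all trails of each type.

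- *Two free ends.* The sum is at most $n^k\sum_\ell\theta^\ell=O(n^k)$.
- *Only the first end attached.* There are $n$ choices for the first node, so the sum is at most $n\sum_\ell\theta^\ell=O(n)$.
- *Only the last end attached.* There are $n$ choices for the last node. For each of them, the sum over $v_1,\dots,v_\ell$ is at most $c_0^\ell$ if $\ell<k$, and at most $c_0^k\theta^{\ell-k}$ if $\ell\ge k$. The total is $O(n)$.
- *Two attached ends.* If $\ell<k$, the two end nodes overlap. Both are paths of $H$, so the whole trail would follow $H$, which is impossible. Thus $\ell\ge k$, and the sum is at most $n^2(c_0/n)^k\sum_{\ell\ge k}\theta^{\ell-k}=O(n^{2-k})$.
- *No ends.* The sum is at most $\sum_\ell\theta^\ell=O(1)$.

After multiplication by the factors for the ends, each type contributes $O(n/\log^2n)$. □

**Theorem 5.2.** *Let $k\ge2$, assume (1), and let $\varepsilon>0$. There are constants $\gamma$ and $t^*$ such that whp the Flow Algorithm returns a tour with overlap at least $\kappa(a)-\varepsilon$. Hence, if $a<a_1$ or $a>a_2$, a bounded number of minimum cost flow computations comes asymptotically within $\varepsilon$ of the best possible expected overlap. For $\sigma^2\ge2(k-1)$ this covers all $a$.*

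*Proof.* We first choose the parameters such that $\kappa_{t^*}>\kappa(a)-\varepsilon$. If $\sigma=0$, we may assume $a>0$, and we take $\gamma=a/2$ and $t^*=1$.

If $\sigma>0$, the numbers $b_t:=a+h_t$ satisfy $b_1=a-\gamma$ and

$$b_{t+1}=a-\gamma-\log(1-f'(b_t)).$$

The right-hand side is increasing in $b_t$, and $b_2\ge b_1$. So the sequence increases, either to $\infty$ or to a solution of $S(b)=e^{a-\gamma}$. In both cases its limit is at least $b(a-\gamma)$. For $\gamma\downarrow0$ we have $b(a-\gamma)\uparrow b(a)$, since $S$ is continuous and tends to 0 at $-\infty$. Thus a small $\gamma$ and a large $t^*$ suffice.

We show by induction on $t$ that whp

$$|F_t\setminus H|=o(n),\qquad j(F_t\cap H)=o(n),\qquad |F_t\cap H|=\kappa_tn+o(n). \tag{10}$$

This is clear for $t=0$. Consider round $t$, and write $h=h_t$ and $R=R_t$. Choose $\eta>0$ and $\theta<1$ with $e^\eta(e^{-\gamma}+e^{h-R})<\theta$, and put

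$$\pi_C(v):=\frac1n\exp\big(h+\eta-R\cdot1\{v\in C\}\big).$$

Whp $|C|\ge\kappa_{t-1}n-o(n)$, and then $\sum_v\pi_C(v)\le\theta$.

The set $C$ depends on the observations. By (10), however, whp it is a union of $o(n)$ intervals of $H$, where single vertices count as intervals. So it belongs to a family of $e^{o(n)}$ sets that depends only on $H$. We apply Lemma 5.1 to all members of this family with $\sum_v\pi_C(v)\le\theta$. For $u$ we take $\sqrt n$ plus the logarithm of the size of the family. Then $u=o(n)$, and whp the conclusion of the lemma holds for the actual set $C$.

For every window we have

$$r(w)=L_w+\log\pi_C(z(w))-\eta+R\cdot1\{w\in F_{t-1}\}.$$

The last term sums to $o(n)$ over all false windows. A window $w\in H$ is penalized in Step 4 only if $z(w)$ is the last vertex of a false window in $F_{t-1}$. So $r(w)=L_w-\log n+h$ for all but $o(n)$ windows of $H$. Hence whp, for all $F$ and with $K=F\cap H$,

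$$\sum_{w\in F}r(w)-\Lambda s(F)\le W_h(K)+2\lambda j(K)-\eta\,|F\setminus H|+o(n). \tag{11}$$

For $F=K\subseteq H$, the left-hand side is at least $W_h(K)-2\lambda j(K)-o(n)$. By (2), the maximum in Step 5 is therefore at least $nf(a+h)-o(n)$. Now apply (11) to $F_t$. With (2) it gives $|F_t\setminus H|=o(n)$, and with Lemma 3.2 it gives the other two claims of (10).

Finally, only $o(n)$ of the arcs collected in Step 6 are not arcs of $H$. Each of them causes the deletion of at most two arcs of $H$, and each cycle other than $H$ contains one of them. So $o(n)$ arcs of $H$ are deleted. Each of these lies in $k$ windows of $H$, and thus the overlap is at least $\kappa_{t^*}-o(1)$.

The remaining claims follow from Theorem 4.3 and Lemma 4.1 a). □

### 5.3 Linear Relaxation

For $k=2$, the linear relaxation of the integer program in [9, Section 6.2] has a variable $y_w\in[0,1]$ for each window. Its constraints imply that $y$ is a circulation in $\mathcal B$ with $\sum_wy_w=n$. As $H$ is feasible, the following statement applies to every optimal solution of this relaxation for the costs $-L_w$, with or without cuts.

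**Corollary 5.3.** *Assume (1) with $\sigma=0$ and $a>0$. Whp every circulation $y$ in $\mathcal B$ with $0\le y_w\le1$, $\sum_wy_w=n$ and $\sum_wL_wy_w\ge L(H)$ satisfies $\sum_{w\notin H}y_w=o(n)$.*

*Proof.* Consider the first round with $\gamma=a/2$, where $r(w)=L_w-\log n-a/2$. The circulation $y$ is a convex combination of sets $F$ with $s(F)=0$. Averaging (11) and using (2), we get

$$\sum_wr(w)y_w\le\frac{an}2-\eta\sum_{w\notin H}y_w+o(n).$$

The left-hand side is at least $\sum_{w\in H}r(w)$, which is $an/2+o(n)$ whp. □

## 6 Customization for Gaussian and Uniform Instances

Table 1 lists the thresholds for the examples of Section 2.

Table 1: Thresholds for different instance classes

| Instances | $k$ | $a_1$ | $a_2$ | Optimal overlap as a function of $a$ |
|---|---|---|---|---|
| Gaussian | $2$ | $\infty$ | $\infty$ | grows continuously from 0 to 1 |
| Gaussian | $3$ | $-\log2$ | $\approx-0.569$ | jumps from $1/2$ to 1 at $a_1$ |
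| Uniform | $\ge2$ | $-1$ | $0$ | jumps from 0 to 1 at $a_1$ |

### 6.1 Gaussian Instances

For Gaussian instances we have $\beta=k-1$. So the two thresholds differ for every $k\ge3$. For $k=2$, Theorems 4.3 and 5.2 give the following.

**Corollary 6.1.** *Consider the Gaussian TSP2 with $\mu^2=2\log n+2a$. The best possible expected overlap tends to the number $\kappa$ given in parametric form by*

$$\kappa=\frac{e^b(e^b-1-b)}{(e^b-1)^2},\qquad a=b+\log(1-\kappa),\qquad b\in\mathbb R.$$

*For every $\varepsilon>0$, a polynomial algorithm reaches overlap $\kappa-\varepsilon$ whp.*

For example, $b=0$ shows that at $\mu^2=2\log(n/2)$, asymptotically half of the tour can be recovered and no more.

**Remark 6.2.** Gaussian instances are the weak-signal limit of a Permuted Markov model. Identify the four DNA letters with $\mathbb Z_2^2$, and let $\chi_0,\chi_1,\chi_2$ be the three nontrivial characters. Start the chain with two uniform letters, and let the letter $x''$ follow $x,x'$ with probability

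$$\tfrac14\big(1+\mu N^{-1/2}\chi_0(x)\chi_1(x')\chi_2(x'')\big).$$

For each ordered triple of positions, sum the corresponding product of characters over $N$ sampled sequences and divide by $\sqrt N$. These products are orthonormal under the uniform distribution. For fixed $n$ and $N\to\infty$, the central limit theorem therefore gives the Gaussian TSP2, except that the two windows closing the tour carry no signal.

### 6.2 Uniform Instances

Put $p:=d/n$. Call a window *cheap* if $X_w\le p$, and call a tour cheap if all its windows are. The indicators $I_w:=1\{X_w\le p\}$ are sufficient statistics for $H$.

For $d>e$, every estimator has expected overlap $o(1)$. For $d<1$, one flow computation gives overlap $1-o(1)$ whp. It remains to consider $1<d<e$. Let $\mathbb E_0$ denote the expectation for an instance without a hidden tour, in which all observations have law $Q$.

**Theorem 6.3.** *Consider uniform instances with $k\ge2$ and $1<d<e$.*

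*a) Whp $H$ is the only cheap tour. An instance without a hidden tour whp has no cheap tour.*

*b) There are $c,C>0$ such that for large $n$, all polynomials $g$ and $g_w$ of degree at most $cn$ in the indicators satisfy*

$$|\mathbb E\,g|\le C\,\big(\mathbb E_0\,g^2\big)^{1/2},\qquad \mathbb E\sum_{w\in H}g_w\le C\,\Big(\mathbb E_0\sum_wg_w^2\Big)^{1/2}.$$

*Proof.* a) The second claim holds because $(n-1)!\,p^n\to0$.

For the first claim, classify the tours $T\ne H$ by $K=T\cap H$, with $j$ and $m$ as in (7). For $j\ge1$, the $m$ uncovered arcs form $j$ intervals of $H$. So there are at most $\binom nj\binom mj$ sets $K$ with given $j$ and $m$, and this bound also covers $K=\emptyset$. Each such set lies in $(m-1)!$ tours, and $T$ has at least $m+j$ false windows. Hence the expected number of cheap tours $T\ne H$ is at most

$$\sum_{m=1}^n(m-1)!\,p^m\sum_{j\ge0}\frac{(dm)^j}{(j!)^2}\ \le\ e\sum_{m=1}^n\Big(\frac{dm}{en}\Big)^me^{2\sqrt{dm}}.$$

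As $d<e$, this tends to 0 by dominated convergence.

b) The functions $\chi_K:=\prod_{w\in K}(I_w-p)/\sqrt{p(1-p)}$ form an orthonormal basis under $\mathbb E_0$, and

$$\mathbb E\,[\chi_K\mid H]=1\{K\subseteq H\}\,\Big(\frac{1-p}p\Big)^{|K|/2}.$$

Expand the polynomials in this basis. By the Cauchy-Schwarz inequality, it suffices to bound the two sums

$$\sum_{|K|\le cn}\Pr(K\subseteq H)^2\,p^{-|K|}\qquad\text{and}\qquad\sum_w\sum_{|K|\le cn}\Pr(K\cup\{w\}\subseteq H)^2\,p^{-|K|}.$$

Let $H_0$ be a fixed tour. Both sums are at most

$$\sum_{|K|\le cn+1}(1+2|K|)\Pr(K\subseteq H)^2\,p^{-|K|}=\sum_{K\subseteq H_0,\ |K|\le cn+1}(1+2|K|)\Pr(K\subseteq H)\,p^{-|K|}, \tag{12}$$

where the equality holds by symmetry.

Choose $\alpha\in(1/d,1)$, $c:=(1-\alpha)/(2k)$ and $x\in(1/(\alpha d),1)$. A set $K$ on the right-hand side of (12) covers $r$ arcs, where $|K|+j(K)\le r\le k|K|\le(1-\alpha)n$. Thus

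$$\Pr(K\subseteq H)=\frac{(n-1-r)!}{(n-1)!}\le(\alpha n)^{-|K|-j(K)}.$$

The set $K$ is determined by the first windows and the lengths of its runs. So (12) is at most a constant times

$$\sum_{K\subsetneq H_0}x^{|K|}(\alpha n)^{-j(K)}\le\Big(1+\frac{x}{(1-x)\alpha n}\Big)^n=O(1).\qquad\square$$

By a), an algorithm that finds $H$ also decides whp whether a hidden tour is present. By b), no polynomial of degree at most $cn$ separates the means of the two cases by more than a bounded number of standard deviations under $\mathbb E_0$. Also, if a vector of such polynomials has the squared length $O(n)$ of a tour in expectation under $\mathbb E_0$, then its expected inner product with $H$ is only $O(\sqrt n)$. Bounds of this kind are commonly read as evidence that nearly exponential time is needed [13]. This reading is a heuristic, and it has known exceptions [4].

## 7 Summary and Future Research

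Under condition (1), for every fixed $k\ge2$ and every $a\ne a_1$, we have determined how much of a hidden directed tour can be recovered. A bounded number of flow computations comes arbitrarily close to this limit unless $a_1\le a\le a_2$. This interval exists precisely when $\sigma^2<2(k-1)$. So in this model, an exact TSP$k$ algorithm can give an asymptotically larger overlap than the Flow Algorithm only within that interval.

We have not proved that every polynomial algorithm fails inside the interval, and our evidence for this is restricted to uniform instances. We conjecture that $\kappa(a)$ is the limit of polynomial algorithms for all $a_1<a<a_2$. It is also open whether an optimal tour has overlap $\kappa(a)$ when $\sigma>0$ and $a<a_1$. For the application in bioinformatics, the next step is to allow the dependent observations that arise from a small sample of sequences.
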